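# Feedback Rounds, Feedback Bits and Peak Power in Small Cell Networks Under Time Average QoS Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a small cell network with $N$ multi-antenna base stations and $K$ single antenna users per cell. The time average signal power of each user must exceed $\nu$ times its time average interference plus noise by a margin $\lambda$. We ask how many bits of channel feedback a base station needs per slot when all quantizers and beamformers are allowed. Let $M=NK-1\ge2$. We assume at least $M+1$ antennas, independent bounded channels whose densities are bounded and are bounded away from zero near the origin, and noiseless feedback that is rebroadcast at no cost. Fix the network and the number $r$ of feedback rounds per slot, and let the peak power be a sufficiently large constant multiple of $\nu+\lambda$. We prove that the least budget is
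$$M\Big(1+\frac{M-1}{r}\Big)\log_2\nu+O(1).$$
Below this budget, no average power meets the targets. The converse is a round elimination argument that keeps the leading constant exact for every $r$. For one round we also find the dependence on the peak power: at $\rho(\nu+\lambda)$, with $\rho$ above a constant, the least budget is $M(M\log_2\nu-\log_2\rho)^++O(1)$. Finally, for large $\nu$, one extra round of $O(1)$ bits and a small margin in peak power bring the average power arbitrarily close to its minimum under perfect channel knowledge.

## I. Introduction

Small cell base stations (SCBSs) can save power by meeting quality of service (QoS) targets on average over time. Lakshminarayana, Assaad and Debbah [1] showed that, for a signal minus interference metric, a decentralized algorithm approaches the minimum power using local channel state information (CSI). They also studied limited feedback. In their model at most $B_{\max}$ user terminals (UTs) report their channels exactly in each slot, and quantization is left for future work.

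This raises the question of how far the feedback can be reduced by any method. Two features of the solution in [1] suggest that the usual scaling laws do not apply. First, each SCBS uses only one beam per slot. It therefore needs one vector that is nearly orthogonal to $M=NK-1$ channels, and it need not learn those channels. Second, an SCBS may stay silent until the channels are favorable, provided its peak power lets it catch up. We show that the first feature is exploited by interaction and the second by peak power, and we quantify both gains.

### Related Work

For zero forcing with $N_t$ antennas, Jindal [2] showed that $(N_t-1)\log_2\mathrm{SNR}$ bits per user keep the rate loss bounded. Bit allocation was studied for intercell nulling in [3] and for power minimization under outage constraints in [4]. The trade between feedback and the number of users, which resembles our trade between feedback and peak power, appears in [5]–[7]. These works analyze particular classes of quantizers and beamformers.

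Interactive feedback has been used for power control [8], interference alignment [9] and null space learning [10]. The communication cost of distributed linear systems was studied in [11], [12], with bounds that hold up to constant or logarithmic factors. Our upper bound uses classical iterative refinement [13]. Sending only the significant bits of successive residuals is also an idea of [12]. Our lower bound uses the rectangle property of protocols [14] and follows the general plan of round elimination [15]. To our knowledge, the exact trade-off between rounds and bits has not been determined before, either for interference nulling or for the underlying linear system problem.

### Summary and Contributions

Write the peak power as $\rho(\nu+\lambda)$ and put
$$\kappa_r=1+\frac{M-1}{r}.$$
Under the assumptions of Section II, we prove the following.

- **Rounds versus bits.** For fixed $r$ and fixed, sufficiently large $\rho$, the least budget per SCBS and slot is $\kappa_rM\log_2\nu+O(1)$ (Theorem 2). This is the main result. The pre-log is $M^2$ for one round and $M(M+1)/2$ for two, and it tends to $M$.
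- **Peak power versus bits.** For one round and $\rho$ above a constant, the least budget is $M(M\log_2\nu-\log_2\rho)^++O(1)$ (Theorem 4). In the feedback model of [1], no selection rule is feasible for large $\nu$ unless $B_{\max}\ge M$ (Corollary 5).
- **Minimum power.** For large $\nu$, with $r+1$ rounds and a $(1+\epsilon)$ margin in peak power, $\kappa_rM\log_2\nu+O(1)$ transmitted bits attain the perfect CSI minimum power within a factor $1+\epsilon$ (Theorem 6).

Section II gives the model and Section III the feedback algorithm. Sections IV–VI contain the three results, Section VII evaluates them, and Section VIII concludes. The proofs are in Appendices A, B and C.

*Notations:* Vectors and matrices are in boldface, $(\cdot)^H$ is the conjugate transpose, and $x^+=\max(x,0)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Logarithms are to base 2. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they and the $O(1)$ terms depend only on $N,K,N_t,r$ and the channel laws.

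## II. System Model

There are $N$ cells with $K$ UTs each, and $M=NK-1\ge2$. Each SCBS has $N_t\ge M+1$ antennas. The channel from SCBS$_i$ to UT$_{n,k}$ in slot $t$ is $\mathbf h_{i,n,k}[t]\in\mathbb C^{N_t}$. Channels are independent across links and slots, and the law of a link does not change with $t$. Every link satisfies two conditions.

- **(A1)** It has a density bounded by $D$, and $\|\mathbf h\|^2\le H_{\max}$, where $H_{\max}\ge1$.
- **(A2)** Its density is bounded below by a positive constant on the set where all entries have modulus at most $2\sigma$, for some $\sigma>0$.

Truncated Rayleigh fading with arbitrary positive path gains is an example. The lower bounds use only (A1). By (A1), $\Pr(|\mathbf h^H\mathbf u|^2\le s)\le Cs$ for every unit vector $\mathbf u$. Hence $\mathbb E|\mathbf h^H\mathbf u|^2\ge c_0$ for some $c_0>0$.

With beams $\mathbf w_{i,j}[t]$, the signal and interference powers at UT$_{i,j}$ are
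$$S_{i,j}=|\mathbf h_{i,i,j}^H\mathbf w_{i,j}|^2,\qquad I_{i,j}=\sum_{(n,k)\ne(i,j)}|\mathbf h_{n,i,j}^H\mathbf w_{n,k}|^2 .$$
We take unit noise power and common targets $\nu\ge1$ and $\lambda\ge0$. Put $\Lambda=\nu+\lambda$. The constraints of [1] become
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\big[S_{i,j}[t]-\nu I_{i,j}[t]\big]\ge\Lambda,\qquad \sum_j\|\mathbf w_{i,j}[t]\|^2\le\rho\Lambda, \tag{1}$$
where $\rho\ge1$. A policy that satisfies (1) is *feasible*.

### A. CSI Feedback Model

Before each slot, every SCBS divides a budget of $B$ bits among the $NK$ UTs. The feedback then takes $r$ rounds.

In each round the UTs send their messages simultaneously, and the SCBS rebroadcasts them. A message is an arbitrary measurable function of the sender's channel from this SCBS, the earlier messages to this SCBS, and the side information defined below. Its length is determined by the earlier messages and the side information. No UT may exceed its share of the budget. The SCBS finally computes its beams from the messages and the side information.

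The *side information* consists of the entire past of the network, common random seeds, and the current channels from all other SCBSs. We write $B_r^*(\nu,\lambda,\rho)$ for the least $B$ that admits a feasible policy.

### B. Comment on the Feedback Model

The side information is generous so that the lower bounds are strong. They cover queue based policies with instantaneous queue exchange, adaptive codebooks and arbitrary downlink signalling. Our algorithms use neither queue exchange nor the channels of other SCBSs. Only uplink bits are counted.

## III. Feedback by Iterative Refinement

### A. Algorithm Design

Suppose each UT $k\in\{1,\dots,M\}$ knows an affine function
$$\ell_k(\mathbf z)=g_{k0}+\sum_{l=1}^Mg_{kl}z_l,\qquad \mathbf z\in\mathbb C^M .$$
Call the UT *$\theta$-ready* if $|g_{k0}|\le\theta$ and $|g_{kl}-\mathbf 1_{\{k=l\}}|\le1/(4M)$ for all $l$.

**Algorithm 1 (Refinement).** Given $\theta>0$ and $\tau\in(0,1]$, set $\eta=\tau^{1/(2r)}$ and $\mathbf z^0=\mathbf 0$.

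- In round 1, UT $k$ sends $E_{kl}=g_{kl}/g_{kk}$ for each $l\ne k$, with error at most $\eta/(6M)$. Let $\hat{\mathbf E}$ be the received matrix. Both $\mathbf E$ and $\hat{\mathbf E}$ have zero diagonal.
- In each round $m=1,\dots,r$, UT $k$ sends $\ell_k(\mathbf z^{m-1})/g_{kk}$ with error at most $\theta\eta^m$. From the received vector $\hat{\mathbf e}$, the SCBS computes $\mathbf z^m=\mathbf z^{m-1}-(\mathbf I+\hat{\mathbf E})^{-1}\hat{\mathbf e}$.

**Lemma 1.** If all $M$ UTs are $\theta$-ready, Algorithm 1 uses at most $\kappa_r\log(1/\tau)+C$ bits per UT. Its output satisfies $\|\mathbf z^r\|_\infty\le6\theta$ and $|\ell_k(\mathbf z^r)|^2\le7\theta^2\tau$ for all $k$.

The proof is in Appendix A, Part I.

**Algorithm 2 (Single beam transmission).** In slot $t$, SCBS$_i$ performs the following steps.

- Select the UT $j=1+(t\bmod K)$ of cell $i$. Denote the channels to the other $M$ UTs by $\mathbf h_1,\dots,\mathbf h_M$.
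- Put $\mathbf x(\mathbf z)=(1,z_1,\dots,z_M,0,\dots,0)^T$ and $\ell_k(\mathbf z)=\sigma^{-1}\mathbf h_k^H\mathbf x(\mathbf z)$. Run Algorithm 1, with one extra bit per UT in round 1 to indicate $\theta$-readiness. A UT that is not ready sends arbitrary bits.
- If all $M$ UTs are ready, transmit along $\mathbf x(\mathbf z^r)$ with power $A\Lambda/q$. Here $A=2K/c_0$, and $q$ is the probability that all are ready. Otherwise stay silent.

### B. Performance Bounds

**Proposition 1.** There is a constant $\rho_0$ such that, for $\rho\ge\rho_0$ and suitable $\theta,\tau$, Algorithm 2 is feasible with
$$B\le\kappa_r(M\log\nu-\log\rho)^++C .$$
Its average power is within a constant factor of the minimum under perfect CSI. If $\rho\ge C\nu^M$, the readiness bits alone suffice.

The proof is in Appendix A, Part II.

## IV. The Trade-off Between Rounds and Bits

**Theorem 2.** For every fixed $r\ge1$ and all $\nu\ge1$, $\lambda\ge0$ and $\rho\ge1$,
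$$B_r^*\ge M\Big(1+\frac{M-1}{r}\Big)\log\nu-C\log(2\rho).$$
Consequently, $B_r^*=\kappa_rM\log\nu+O(1)$ for each fixed $\rho\ge\rho_0$, where the $O(1)$ term may depend on $\rho$.

The proof is in Appendix B. It starts by reducing the time average problem to a single slot.

**Lemma 2.** Put $\delta=2MH_{\max}/\nu$ and $p=1/(4H_{\max}\rho)$. Every feasible policy yields a deterministic $r$-round protocol for $M$ UTs with independent channels $\mathbf h_1,\dots,\mathbf h_M$ satisfying (A1). Its budgets satisfy $\sum_kb_k\le B$, and its output $\mathbf v$ satisfies $\|\mathbf v\|\le1$ and
$$\mathbb E\Big[\|\mathbf v\|^2-\frac1\delta\sum_{k=1}^M|\mathbf h_k^H\mathbf v|^2\Big]\ge p. \tag{2}$$

**Intuition.** When UT $k$ speaks, it does not know what the others say in the same round. Its message must work for all the beams to which their messages could lead. The remaining uncertainty about each other UT moves the beam in a separate direction. To gain $x$ bits of precision over what the others have already revealed, UT $k$ must therefore describe its channel to $x$ bits in $M-1$ further directions. The gains over $r$ rounds must add up to $\log\nu$. The proof makes this precise without assuming anything about the shape of the quantization cells.

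No number of rounds brings the pre-log below $M$.

**Proposition 3.** Every feasible policy has $B\ge M\log\nu-\log\rho-C$, with $C$ independent of $r$. This holds even if the budget is reallocated among the UTs during the slot.

The proof is in Appendix B, Part II.

## V. One Round: Peak Power Versus Bits

**Theorem 4.** For $r=1$, each of the $M$ UTs in Lemma 2 has $b_k\ge M\log\nu-\log\rho-C$. Consequently, uniformly in $\nu\ge1$, $\lambda\ge0$ and $\rho\ge\rho_0$,
$$B_1^*=M(M\log\nu-\log\rho)^++O(1).$$

Thus, at the level of pre-logs, 3 dB of peak power replaces one bit from each of these UTs. The bound on $b_k$ holds even if all the other UTs report their channels exactly.

**Corollary 5.** Suppose that, as in [1], at most $B_{\max}$ UTs are selected before each slot to report their channels exactly. If $B_{\max}<NK-1$ and $\nu\ge2MH_{\max}/c_0$, then no policy is feasible at any finite peak power.

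Both proofs are in Appendix C. For large $\nu$, exact reports from all but two UTs are never enough. By Proposition 1, one bit from each UT is enough when the peak power is high.

## VI. Approaching the Minimum Power

Algorithm 2 loses a constant factor in power. A coarse preliminary round removes this loss.

**Theorem 6.** Fix $r\ge1$, $\rho\ge1$ and $\epsilon\in(0,1)$. There are $\nu_0$ and $C$, which may also depend on $\rho$ and $\epsilon$, with the following property. Let $\nu\ge\nu_0$, and suppose that (1) is feasible under perfect CSI with infimum time average total power $P_{\inf}$. Then there is an $(r+1)$-round policy that

- meets the QoS constraints with peak power $(1+\epsilon)\rho\Lambda$;
- has average total power at most $(1+\epsilon)P_{\inf}$;
- collects, per SCBS and slot, at most $C$ bits from the served UT and at most $\kappa_r\log\nu+C$ bits from each of the other $M$ UTs.

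The served UT is chosen after the first round, so the bound counts the bits actually sent. By Proposition 3, the limit $M$ of the total pre-log $\kappa_rM$ cannot be improved. The proof is in Appendix A, Part III.

## VII. Numerical Values

The table evaluates the optimal pre-log $\kappa_rM$. These are asymptotic values, not simulation results.

| Network | $r=1$ | $r=2$ | $r=4$ | $r\to\infty$ |
|---|---|---|---|---|
| $N=2,\ K=2$ | 9 | 6 | 4.5 | 3 |
| $N=3,\ K=4$ | 121 | 66 | 38.5 | 11 |

The first row has the dimensions simulated in [1], where $N_t=5$. Quantizing all four channel directions with the scaling of [2] would give a pre-log of 16 there. Our additive constants are not optimized, and the constant in Theorem 2 grows exponentially with $r$.

## VIII. Conclusion

We determined, up to an additive constant, the feedback needed to meet time average QoS constraints in two regimes. The first is any fixed number of rounds at a fixed, sufficiently large $\rho$. The second is one round at any $\rho\ge\rho_0$.

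The case in which $r\ge2$ and $\rho$ grows as a power of $\nu$ remains open, and Proposition 1 is not always tight there. For example, take $M=r=2$ and $\rho=C\nu$. One UT can specify a beam using $\log\nu+O(1)$ bits. The other can then confirm with one bit that its leakage is $O(1/\nu)$, which has probability of order $1/\nu$. Proposition 1 would use $\frac32\log\nu+O(1)$ bits.

## Appendix A: Performance of the Algorithms

### Part I: Proof of Lemma 1

Put $e_k^m=\ell_k(\mathbf z^m)/g_{kk}$, so that $\mathbf e^m=\mathbf e^0+(\mathbf I+\mathbf E)\mathbf z^m$. Readiness gives $3/4\le|g_{kk}|\le5/4$, $\|\mathbf E\|_\infty\le1/3$ and $\|\mathbf e^0\|_\infty\le2\theta$. Since $\|\mathbf E-\hat{\mathbf E}\|_\infty\le\eta/6$, we have $\|(\mathbf I+\hat{\mathbf E})^{-1}\|_\infty\le2$.

Suppose $\|\mathbf e^{m-1}\|_\infty\le2\theta\eta^{m-1}$. Then $\|\hat{\mathbf e}\|_\infty\le3\theta\eta^{m-1}$, and
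$$\mathbf e^m=(\mathbf e^{m-1}-\hat{\mathbf e})-(\mathbf E-\hat{\mathbf E})(\mathbf I+\hat{\mathbf E})^{-1}\hat{\mathbf e}.$$
Hence
$$\|\mathbf e^m\|_\infty\le\theta\eta^m+\tfrac\eta6\cdot2\cdot3\theta\eta^{m-1}=2\theta\eta^m.$$
At $m=r$ this gives $|\ell_k(\mathbf z^r)|\le\frac52\theta\sqrt\tau$. Also, $\mathbf z^r=(\mathbf I+\mathbf E)^{-1}(\mathbf e^r-\mathbf e^0)$ has norm at most $\frac32\cdot4\theta$.

Each UT sends $M-1+r$ complex numbers. Each lies in a known disc whose radius is at most $2/\eta$ times the permitted error. It therefore takes at most $2\log(1/\eta)+C=\frac1r\log(1/\tau)+C$ bits. ∎

### Part II: Proof of Proposition 1

By (A2), for $\theta\le1$ each UT is $\theta$-ready with probability at least $c_2\theta^2$, for a constant $c_2>0$. Set
$$\rho_0=\max(1,A/c_2^M),\quad \theta^2=(\rho_0/\rho)^{1/M},\quad c_1=\frac1{7N\sigma^2A},\quad \tau=\min\Big(1,\frac{c_1}{\theta^2\nu}\Big).$$
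Then $q\ge c_2^M\rho_0/\rho$, so the peak power constraint holds. Each SCBS has expected power $A\Lambda$ in every slot.

The served UT's channel is independent of the beam. Its time average signal power is therefore at least $c_0A\Lambda/K=2\Lambda$.

Since $\|\mathbf x\|\ge1$, Lemma 1 bounds the leakage to any other UT by $7\sigma^2c_1/\nu$ per unit power. So $\nu$ times the average interference at any UT is at most $7N\sigma^2c_1A\Lambda=\Lambda$. This proves (1).

The bit count follows from Lemma 1 and the bound $\log(1/\tau)\le(\log\nu-\frac1M\log\rho)^++C$. The total average power is $NA\Lambda$, while every feasible policy needs at least $NK\Lambda/H_{\max}$. Finally, if $\rho\ge C\nu^M$ then $\theta^2\le c_1/\nu$, and $\mathbf z=\mathbf 0$ already meets the leakage bound. ∎

### Part III: Proof of Theorem 6

*A reference rule.* Put $\zeta=\epsilon/10$. Choose a perfect CSI policy and a horizon $T$ such that the $T$-slot averages satisfy $\bar S-\nu\bar I\ge(1-\zeta)\Lambda$ at every UT, with total power at most $(1+\zeta)P_{\inf}$.

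Pick one of these slots uniformly at random, and consider the conditional law of the beams of SCBS$_i$ given its own channels. Every power, signal or interference term involves the channels and beams of only one SCBS. So using these conditional laws independently at the SCBSs reproduces all the averages.

Next let $P=\sum_j\|\mathbf w_{i,j}\|^2$. Select $j$ with probability $\|\mathbf w_{i,j}\|^2/P$, and transmit only along the unit vector $\mathbf u$ in that direction, with power $P$. The averages are again unchanged. We obtain a rule that draws $(j,P,\mathbf u)$ from the local channels, with $P\le\rho\Lambda$ and
$$\bar S\ge(1-\zeta)\Lambda,\qquad \bar I\le H_{\max}\rho\Lambda/\nu . \tag{3}$$

*The preliminary round.* Take $\beta\in(0,1)$ and $0<\alpha\le\beta/(4M)$. Every UT quantizes its channel with cells of diameter at most $\alpha$. The SCBS draws surrogate channels $\tilde{\mathbf h}$ from the conditional laws on the reported cells, and applies the reference rule to them. The surrogates and $(j,P,\mathbf u)$ then have the reference joint law.

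Let $\tilde{\mathbf H}$ have rows $\tilde{\mathbf h}_k^H$ for the $M$ UTs that are not served. The SCBS stays silent if the least singular value of $\tilde{\mathbf H}$ is below $\beta$, or if $|\tilde{\mathbf h}_k^H\mathbf u|>\alpha$ for one of these UTs.

Let $\phi(\beta)$ be the largest probability, over the SCBSs, that the first condition holds for some choice of $j$. By (A1), $\phi(\beta)\to0$ as $\beta\to0$. By (3) and Markov's inequality,
$$\mathbb E[P\,\mathbf 1_{\text{silent}}]\le\rho\Lambda\Big(\phi(\beta)+\frac{NKH_{\max}}{\alpha^2\nu}\Big). \tag{4}$$

*Refinement.* If the SCBS is not silent, it broadcasts $j$, $\mathbf u$ and $\mathbf V=\tilde{\mathbf H}^H(\tilde{\mathbf H}\tilde{\mathbf H}^H)^{-1}$. The spectral norm of $\mathbf V$ is at most $1/\beta$. With $\ell_k(\mathbf z)=\mathbf h_k^H(\mathbf u+\mathbf V\mathbf z)$, all $M$ UTs are $2\alpha$-ready.

Run Algorithm 1 with $\theta=2\alpha$ and $\tau=\epsilon/(224N\rho\nu)$. It uses at most $\kappa_r\log\nu+C$ bits per UT and gives
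$$\|\mathbf V\mathbf z^r\|\le\xi:=12\sqrt M\alpha/\beta,\qquad |\ell_k(\mathbf z^r)|^2\le28\tau.$$
Transmit $\sqrt{(1+\epsilon/2)P}\,(\mathbf u+\mathbf V\mathbf z^r)$.

Then $\nu$ times the average interference is at most $56N\rho\Lambda\nu\tau=\epsilon\Lambda/4$. By (3) and (4), the average signal is at least
$$(1+\epsilon/2)\Lambda\Big[1-\zeta-C'\rho\Big(\alpha+\xi+\phi(\beta)+\frac1{\alpha^2\nu}\Big)\Big],$$
where $C'$ depends only on $N,K,H_{\max}$. Choose $\beta$ small, then $\alpha$ small, then $\nu_0$ large. We can make this bound at least $(1+\epsilon/4)\Lambda$, and also ensure $(1+\epsilon/2)(1+\xi)^2(1+\zeta)\le1+\epsilon$. The QoS and both power bounds follow. ∎

## Appendix B: Lower Bound for r Rounds

### Part I: Proof of Lemma 2

Choose $T$ so that the $T$-slot averages satisfy $\bar S-\nu\bar I\ge\Lambda/2$ at every UT. Among the $NK$ beams $\mathbf w_{i,j}$, let $\mathbf w$ have the largest average power, denoted $P^*$. Every UT has $\bar S\le H_{\max}P^*$. Hence $P^*\ge\Lambda/(2H_{\max})$, and every UT has $\bar I\le H_{\max}P^*/\nu$.

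The total average leakage of $\mathbf w$ to the other $M$ UTs is thus at most $\delta P^*/2$. So the $T$-slot average of
$$\mathbb E\Big[\|\mathbf w\|^2-\delta^{-1}\sum_k|\mathbf h_k^H\mathbf w|^2\Big]$$
is at least $P^*/2\ge\Lambda/(4H_{\max})$.

Fix a slot, a value of the side information, and a value of the served UT's channel for which the conditional expectation is at least this large. The $M$ remaining channels keep their product law. The budgets are now fixed, and the served UT's messages are functions of the earlier messages of the others. Take $\mathbf v=\mathbf w/\sqrt{\rho\Lambda}$. ∎

### Part II: Three Lemmas and the Proof of Proposition 3

Write $\mathbf h=(\mathbf h_1,\dots,\mathbf h_M)$, with law $\mu=\bigotimes_k\mu_k$. Let $\mathbf u(\mathbf h)=\mathbf v/\|\mathbf v\|$, or a fixed unit vector if $\mathbf v=\mathbf 0$. Define the good set
$$G=\{\mathbf h:\ |\mathbf h_k^H\mathbf u(\mathbf h)|^2\le\delta\ \text{ for all }k\}.$$
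The integrand in (2) is at most 1 on $G$ and at most 0 outside it. Hence $\mu(G)\ge p$.

Let $\Pi_m(\mathbf h)$ denote the messages of rounds $1,\dots,m$. The *cell* $\mathcal C_k^m$ is the set of channels with which UT $k$ would send its messages in $\Pi_m$, given the preceding messages in $\Pi_m$. Put $\mathcal C_k^0=\mathbb C^{N_t}$. The cell $\mathcal C_k^m$ is determined by $\Pi_m$. For $m\ge1$ it is also determined by $(\Pi_{m-1},\mathbf h_k)$.

**Lemma 3.** Given $\Pi_m$, the channels are independent with laws $\mu_k(\cdot\mid\mathcal C_k^m)$. Moreover, $\mathbb E[1/\mu_k(\mathcal C_k^r)]\le2^{b_k}$.

*Proof.* By induction on $m$, the inputs that produce a given $\Pi_m$ form the product $\prod_k\mathcal C_k^m$. This gives the first claim.

For the second, fix all channels except $\mathbf h_k$. The transcript is then determined by the bits of UT $k$, so it takes at most $2^{b_k}$ values. The channels $\mathbf h_k$ that produce one value form exactly its cell. Each cell of positive measure contributes 1 to the expectation over $\mathbf h_k$. ∎

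**Lemma 4.** If $\mathbf U=[\mathbf u_1,\dots,\mathbf u_n]$ has independent columns, then
$$\mu_k\{\mathbf a:\ |\mathbf a^H\mathbf u_j|^2\le s_j\ \text{ for all }j\}\le\frac{C\prod_js_j}{\det(\mathbf U^H\mathbf U)} .$$

*Proof.* On the column space of $\mathbf U$, the map $\mathbf a\mapsto\mathbf U^H\mathbf a$ has real Jacobian $\det(\mathbf U^H\mathbf U)$. So the component of $\mathbf a$ in that space lies in a set of volume $\pi^n\prod_js_j/\det(\mathbf U^H\mathbf U)$. The orthogonal component lies in a ball of radius $\sqrt{H_{\max}}$. The density is at most $D$. ∎

The next counting inequality is of a standard type; compare [16].

**Lemma 5.** Let $\mathbf y$ have independent coordinates, and let $\Pr(\mathbf y\in F)=\alpha$. For each $l$ in a set $L$, obtain $\mathbf y^l$ from $\mathbf y$ by independently redrawing coordinate $l$. Then
$$\Pr(\mathbf y\in F\text{ and }\mathbf y^l\in F\text{ for all }l\in L)\ge\alpha^{|L|+1}.$$

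*Proof.* Assume $\alpha>0$. Let $\psi_l$ be the conditional probability of $F$ given all coordinates except $l$. It is positive almost surely on $F$, and $\mathbb E[\psi_l^{-1}\mid F]\le1/\alpha$. Jensen's inequality gives $\mathbb E[\ln\psi_l\mid F]\ge\ln\alpha$. The required probability is $\alpha\,\mathbb E[\prod_l\psi_l\mid F]$, which is at least $\alpha^{|L|+1}$ by Jensen's inequality again. ∎

*Proof of Proposition 3.* There are at most $2^B$ transcripts, even with reallocation, and each fixes $\mathbf u$. For a fixed $\mathbf u$, Lemma 4 shows that all $M$ leakages are at most $\delta$ with probability at most $(C\delta)^M$. Hence $p\le2^B(C\delta)^M$. ∎

### Part III: Eliminating One Round

A *$(k,m)$-pair* $(\mathbf h,\mathbf h')$ is generated as follows. Draw $\mathbf h\sim\mu$, and obtain $\mathbf h'$ by redrawing coordinate $k$ from $\mu_k(\cdot\mid\mathcal C_k^m)$. By Lemma 3, $\mathbf h'\sim\mu$ and $\Pi_m(\mathbf h')=\Pi_m(\mathbf h)$. Define
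$$f_k^m(s)=\Pr\big(\mathbf h\in G,\ \mathbf h'\in G,\ |\mathbf h_k^H\mathbf u(\mathbf h')|^2\le s\big).$$
Given $\Pi_m$ and the other coordinates, $\mathbf h$ and $\mathbf h'$ are independent and identically distributed. By the Cauchy–Schwarz inequality,
$$f_k^m(H_{\max})=\Pr(\mathbf h,\mathbf h'\in G)\ge p^2.$$

Set $\delta'=4M^2\delta$, $\varepsilon_r=p^2$ and $\varepsilon_{m-1}=\varepsilon_m^M/(2M)$. The precision reached by UT $k$ after round $m$ is measured by
$$s_k^m=\min\{s\ge\delta':\ f_k^m(s)\ge\varepsilon_m\}.$$
The minimum exists because $f_k^m$ is nondecreasing and right continuous. At the two ends,
$$s_k^r=\delta',\qquad s_k^0\ge c\,\varepsilon_0 . \tag{5}$$
The first relation holds because $\mathbf u(\mathbf h')=\mathbf u(\mathbf h)$ when $m=r$. The second holds because $\mathbf h_k$ is independent of $\mathbf h'$ when $m=0$, so that $f_k^0(s)\le Cs$.

**Lemma 6.** For every $k$ and $1\le m\le r$,
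$$\prod_{l\ne k}\frac{s_l^{m-1}}{s_k^m}\le C\,\varepsilon_m^{-M}\,2^{b_k}\,\delta .$$

*Proof.* Write $s=s_k^m$ and $L=\{l\ne k:\ s_l^{m-1}>\delta'\}$. The factors with $l\notin L$ are at most 1, so it suffices to bound the product over $L$.

*Step 1: Many good inputs.* Draw a $(k,m)$-pair and write it as $\mathbf h=(\mathbf a,\mathbf y)$ and $\mathbf h'=(\mathbf a',\mathbf y)$. Here $\mathbf y$ collects the channels $\mathbf h_l$ with $l\ne k$. Put $Z=(\Pi_{m-1},\mathbf a,\mathbf a')$.

The messages of a round are simultaneous, so the law from which $\mathbf a'$ is drawn depends only on $(\Pi_{m-1},\mathbf a)$. Hence, given $Z$, the vector $\mathbf y$ has the product law $\bigotimes_{l\ne k}\mu_l(\cdot\mid\mathcal C_l^{m-1})$. Let
$$F_Z=\{\mathbf y:\ (\mathbf a,\mathbf y)\in G,\ (\mathbf a',\mathbf y)\in G,\ |\mathbf a^H\mathbf u(\mathbf a',\mathbf y)|^2\le s\}.$$
By the definition of $s$, $\Pr(\mathbf y\in F_Z)\ge\varepsilon_m$.

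For each $l\in L$, obtain $\mathbf y^l$ by independently redrawing $\mathbf h_l$ from $\mu_l(\cdot\mid\mathcal C_l^{m-1})$. Let $\mathcal A$ be the event that $\mathbf y$ and all the $\mathbf y^l$ lie in $F_Z$. Apply Lemma 5 given $Z$, and then Jensen's inequality. Since $|L|+1\le M$, we get $\Pr(\mathcal A)\ge\varepsilon_m^M$.

*Step 2: The beams move.* Put $\mathbf u_0=\mathbf u(\mathbf h)$ and $\mathbf u_l=\mathbf u(\mathbf a',\mathbf y^l)$. The inputs $(\mathbf a',\mathbf y)$ and $(\mathbf a',\mathbf y^l)$ form an $(l,m-1)$-pair, and both lie in $G$ on $\mathcal A$. For $l\in L$, the minimality of $s_l^{m-1}$ therefore gives
$$\Pr\big(\mathcal A,\ |\mathbf h_l^H\mathbf u_l|^2<s_l^{m-1}\big)\le\varepsilon_{m-1}.$$
Let $\mathcal A'$ be the part of $\mathcal A$ on which $|\mathbf h_l^H\mathbf u_l|^2\ge s_l^{m-1}$ for all $l\in L$. Then
$$\Pr(\mathcal A')\ge\varepsilon_m^M-(M-1)\varepsilon_{m-1}\ge\varepsilon_m^M/2. \tag{6}$$

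*Step 3: They move in independent directions.* Put $\mathbf U=[\mathbf u_0,(\mathbf u_l)_{l\in L}]$ and $\mathbf X=[\mathbf u_0,(\mathbf h_l)_{l\in L}]$. Consider $\mathbf X^H\mathbf U$ on the event $\mathcal A'$. Its first row starts with 1, and all entries of that row have modulus at most 1.

In row $l$, the diagonal entry has modulus at least $(s_l^{m-1})^{1/2}>2M\sqrt\delta$. Every other entry of row $l$ has modulus at most $\sqrt\delta$. This is because $\mathbf u_0$, and $\mathbf u_{l'}$ for $l'\ne l$, are outputs on good inputs whose coordinate $l$ is $\mathbf h_l$.

Divide each row $l$ by its diagonal entry. The Schur complement of the top left entry is then $\mathbf I+\boldsymbol\Delta$. The matrix $\boldsymbol\Delta$ has at most $M-1$ rows, and its entries have modulus at most $1/M$. So every eigenvalue of $\mathbf I+\boldsymbol\Delta$ has modulus at least $1/M$, and
$$|\det(\mathbf X^H\mathbf U)|^2\ge M^{-2M}\prod_{l\in L}s_l^{m-1}.$$
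The Cauchy–Binet and Cauchy–Schwarz inequalities give $|\det(\mathbf X^H\mathbf U)|^2\le\det(\mathbf X^H\mathbf X)\det(\mathbf U^H\mathbf U)$. Hadamard's inequality gives $\det(\mathbf X^H\mathbf X)\le H_{\max}^{|L|}$. Hence, on $\mathcal A'$,
$$\det(\mathbf U^H\mathbf U)\ge c\prod_{l\in L}s_l^{m-1}. \tag{7}$$

*Step 4: UT $k$ pays for every direction.* Put $W=(\Pi_r(\mathbf h),\mathbf y,\mathbf a',(\mathbf y^l)_{l\in L})$. The matrix $\mathbf U$ is a function of $W$.

By Lemma 3, given $(\Pi_r(\mathbf h),\mathbf y)$, the channel $\mathbf a$ has law $\mu_k(\cdot\mid\mathcal C_k^r)$. All the redrawn channels come from laws determined by $\Pi_m(\mathbf h)$, which is part of $\Pi_r(\mathbf h)$. So $\mathbf a$ has the same law given $W$.

On $\mathcal A'$ we have $|\mathbf a^H\mathbf u_0|^2\le\delta$, because $\mathbf h\in G$. We also have $|\mathbf a^H\mathbf u_l|^2\le s$, because $\mathbf y^l\in F_Z$. If $W$ violates (7), then $\Pr(\mathcal A'\mid W)=0$. Otherwise Lemma 4 applies. In both cases,
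$$\Pr(\mathcal A'\mid W)\le\frac{C\delta}{\mu_k(\mathcal C_k^r)}\prod_{l\in L}\frac{s}{s_l^{m-1}} .$$
Take expectations, use the second claim of Lemma 3, and compare with (6). ∎

### Part IV: Proof of Theorem 2

Put $\Phi_m=\prod_ks_k^m$. Multiply the inequality of Lemma 6 over $k$, and use $\varepsilon_m\ge\varepsilon_0$ and $\sum_kb_k\le B$. This gives
$$(\Phi_{m-1}/\Phi_m)^{M-1}\le C\varepsilon_0^{-M^2}2^B\delta^M .$$
Now multiply over $m=1,\dots,r$. By (5), $\Phi_0/\Phi_r\ge c(\varepsilon_0/\delta)^M$. Therefore
$$(\varepsilon_0/\delta)^{M(M-1)}\le C\varepsilon_0^{-rM^2}\big(2^B\delta^M\big)^r .$$
Since $\varepsilon_0=c\,p^{2M^r}$, taking logarithms yields
$$B\ge\Big(M+\frac{M(M-1)}r\Big)\log\frac1\delta-C\log\frac2p .$$
Substituting the values of $\delta$ and $p$ proves the lower bound. Proposition 1 gives the matching upper bound. ∎

## Appendix C: One Round of Feedback

### Part I: Proof of Theorem 4

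We may assume $\delta\le1$, since otherwise $\nu$ is bounded and the lower bound is trivial. Fix $k$. The message $\omega$ of UT $k$ depends only on $\mathbf h_k$. For each message of probability $q_\omega>0$, put $\mathbf R_\omega=\mathbb E[\mathbf h_k\mathbf h_k^H\mid\omega]$. This matrix is positive definite, and its norm is at most $H_{\max}$.

The output $\mathbf v$ is a function of $\omega$ and the other channels. Hence $\mathbb E|\mathbf h_k^H\mathbf v|^2=\mathbb E[\mathbf v^H\mathbf R_\omega\mathbf v]$. Let $\mathcal E_\omega$ be the event, depending only on the other channels, that some unit vector $\mathbf u$ satisfies
$$\mathbf u^H\mathbf R_\omega\mathbf u\le\delta,\qquad|\mathbf h_l^H\mathbf u|^2\le\delta\quad(l\ne k).$$
Replace the $k$-th term of (2) by $\mathbf v^H\mathbf R_\omega\mathbf v$. The integrand is then at most 1, and it is positive only on $\mathcal E_\omega$. By independence,
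$$p\le\sum_\omega q_\omega\Pr(\mathcal E_\omega). \tag{8}$$

Put $C_0=(2+\sqrt{H_{\max}})^2$. Let $\Gamma$ be the random set of vectors $\mathbf x$ with
$$\|\mathbf x\|\ge1,\qquad \mathbf x^H\mathbf R_\omega\mathbf x\le C_0\delta,\qquad |\mathbf h_l^H\mathbf x|^2\le C_0\delta\quad(l\ne k).$$
On $\mathcal E_\omega$, the set $\Gamma$ contains every $\alpha\mathbf u+\mathbf e$ with $1\le|\alpha|\le2$, $\mathbf e\perp\mathbf u$ and $\|\mathbf e\|^2\le\delta$. Its volume is then at least $c\,\delta^{N_t-1}$.

On the other hand, the ellipsoid $\mathbf x^H\mathbf R_\omega\mathbf x\le C_0\delta$ has volume $C\delta^{N_t}/\det\mathbf R_\omega$. By Lemma 4, each of its points belongs to $\Gamma$ with probability at most $(C\delta)^{M-1}$. Computing the expected volume of $\Gamma$ by Fubini's theorem gives
$$\Pr(\mathcal E_\omega)\le C\delta^M/\det\mathbf R_\omega . \tag{9}$$

Given $\omega$, the density of $\mathbf h_k$ is at most $D/q_\omega$, and $\mathbb E[\mathbf h_k^H\mathbf R_\omega^{-1}\mathbf h_k\mid\omega]=N_t$. By Markov's inequality, at least half of the conditional mass lies in the ellipsoid $\mathbf a^H\mathbf R_\omega^{-1}\mathbf a\le2N_t$, whose volume is $C\det\mathbf R_\omega$. Hence $\det\mathbf R_\omega\ge c\,q_\omega$.

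Combining this with (8) and (9) gives $p\le C2^{b_k}\delta^M$, which is the stated bound on $b_k$. Sum over $k$ and use $B\ge0$. Proposition 1 with $\kappa_1=M$ gives the matching upper bound. ∎

### Part II: Proof of Corollary 5

The proof of Lemma 2 does not use the finiteness of the messages, so (2) holds in this model too. Since $B_{\max}<M$, one of the $M$ UTs, say UT $k$, sends nothing. Its channel is independent of $\mathbf v$, so $\mathbb E|\mathbf h_k^H\mathbf v|^2\ge c_0\mathbb E\|\mathbf v\|^2$. The assumption on $\nu$ gives $\delta\le c_0$. The left side of (2) is therefore at most 0, which contradicts $p>0$. ∎
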